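# Sharp error tolerance and gap-free convergence of residual-based Chebyshev filtered subspace iteration for Hermitian eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based Chebyshev filtered subspace iteration (R-ChFSI), due to Kodali, Ramakrishnan and Motamarri, solves $Ax=\lambda Bx$ with a filter that runs in low precision and uses an approximation $D^{-1}$ of $B^{-1}$. Its known convergence condition requires errors that are small against the spectral gap and exponentially small in the filter degree. We determine the worst-case tolerance for local convergence up to an absolute constant. There is an explicit number $\varepsilon_*$, independent of the gap, such that the method converges locally under all errors of relative size below $\varepsilon_*/6$, while errors of size $6\varepsilon_*$ can make it unstable. We also prove a non-local theorem with no assumption on the gap or the initial angle, in which $D^{-1}$ need not be close to $B^{-1}$ in norm. It yields mesh-independent convergence for linear finite elements with a lumped mass matrix in the filter.

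**Keywords:** Hermitian generalized eigenproblems, Chebyshev filtering, inexact matrix–vector products, mass lumping

## 1. Introduction

Electronic structure calculations and vibration analysis require the lowest eigenpairs of very large Hermitian pencils. Chebyshev filtered subspace iteration (ChFSI) [2, 3] computes them by alternating a polynomial filter with a Rayleigh–Ritz projection. The filter usually dominates the cost, so one would like to evaluate it in low precision and without solving systems with the overlap matrix $B$.

Kodali, Ramakrishnan and Motamarri [1] made this possible by running the Chebyshev recurrence on residuals, so that the filtering error vanishes at convergence. Their method, R-ChFSI, has since been used in several large-scale calculations [4, 5, 6]. To our knowledge, Theorem 3.5 of [1] remains its best convergence guarantee. That theorem has three limitations. Its constants grow exponentially with the degree $p$, which is 40 to 80 in typical runs. Its tolerance vanishes with the spectral gap. Finally, it needs $\|D^{-1}-B^{-1}\|$ to be small, which is false for a lumped mass matrix $D$.

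Several other lines of work are relevant. Errors in Chebyshev recurrences are classically propagated by polynomials of the second kind [7, 8, 9], and we use that device. Filters in residual form go back to residual inverse iteration [10]. Kressner et al. [11] prove local convergence for contour-integral filters of this form when the quadrature is sufficiently accurate. The effect of a filter's dynamic range on conditioning and round-off is studied in [12, 13]. Our non-local analysis follows the theory of block preconditioned eigensolvers [14, 15, 16] in using energy norms and Ritz values. A difficulty here is that each column has its own preconditioner and its own errors.

In this work we prove three results for the unmodified method.

1. A condition of the form given in [1] holds with $p^4$ in place of the exponential constants (Theorem 3.2).
2. The worst-case tolerance for local convergence lies between $\varepsilon_*/6$ and $6\varepsilon_*$, where $\varepsilon_*$ is explicit and independent of the gap and of the matrix dimensions (Theorem 3.3).
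3. Under explicit error bounds, the sum of the Ritz values decreases and the residuals tend to zero from every subspace whose Ritz values the filter amplifies by a factor of at least 4. Here $D-B$ need only be small relative to the energy norm (Theorem 3.4).

Section 2 describes the method and the error model. Section 3 presents the theorems, and Section 4 discusses their consequences. The longer proofs are in the appendices.

## 2. Mathematical Background

Let $A,B\in\mathbb C^{m\times m}$ be Hermitian with $B\succ0$. Let $Au_j=\lambda_jBu_j$ with $\lambda_1\le\dots\le\lambda_m$. The wanted space is $\mathcal S=\operatorname{span}(u_1,\dots,u_n)$, where $n<m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|Z\|_M=\|M^{1/2}Z\|$ for $M\succ0$. The largest principal angle between the $i$th trial space and $\mathcal S$, in the $B$-inner product, is $\theta_i$. Divided differences are written $g[x_0,\dots,x_q]$, and $T_k,U_k$ are the Chebyshev polynomials of the first and second kind.

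### 2.1. The residual-based recurrence and its errors

Given $\lambda_{\min}<\lambda_T<\lambda_{\max}$ and $p\ge1$, put
$$
c=\frac{\lambda_{\max}+\lambda_T}2,\quad e=\frac{\lambda_{\max}-\lambda_T}2,\quad W=\lambda_T-\lambda_{\min},\quad \xi(\lambda)=\frac{c-\lambda}e,
$$
$$
f_k=T_k\circ\xi,\qquad f=f_p,\qquad \Gamma=f(\lambda_{\min}).
$$
The filter uses a Hermitian pencil $(\tilde A,D)$ with $D\succ0$ and eigenvalues $\tilde\lambda_1\le\dots\le\tilde\lambda_m$. We assume throughout that
$$
\lambda_{\min}\le\tilde\lambda_1\le\tilde\lambda_m\le\lambda_{\max},\qquad \lambda_{\min}\le\lambda_1\le\lambda_n<\lambda_T,\qquad W\le e .
$$
The last condition can always be met by increasing $\lambda_{\max}$.

Let $X=[x_1,\dots,x_n]$ hold $B$-orthonormal Ritz vectors of $(A,B)$, with Ritz values $\mu_1\le\dots\le\mu_n$. Set
$$
\Lambda=\operatorname{diag}(\mu_j),\quad R=[r_1,\dots,r_n]=AX-BX\Lambda,\quad \tilde H=D^{-1}\tilde A,\quad G=\xi(\tilde H),\quad Q=-D^{-1}R/e .
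$$
One iteration computes
$$
\begin{gathered}
V_0=0,\qquad V_1=Q+E_0,\qquad V_{k+1}=2\big(GV_k+Qf_k(\Lambda)+E_k\big)-V_{k-1},\\
Y=Xf(\Lambda)+V_p,
\end{gathered}\tag{1}
$$
and applies Rayleigh–Ritz for $(A,B)$ to the range of $Y$. The matrices $E_k$ are the errors. This is Algorithm 3 of [1], whose weighted residuals $Z_k$ satisfy $V_k=f_k(\lambda_{\min})D^{-1}Z_k$. As in [1], the residual $R$, the final sum defining $Y$, and the projection are taken to be exact.

**Definition 2.1.** The errors have *level* $\varepsilon$ if, in every iteration,
$$
\|E_k\|_D\le\varepsilon\Big(\max_{l\le k}\|V_l\|_D+\|Qf_k(\Lambda)\|_D\Big)\qquad(0\le k<p),
$$
and the same inequality holds for each column separately. The errors are otherwise arbitrary.

The rounding bound of [1, Lemma A.1], with constant $\gamma_m$, applies to blocks and to single columns. It therefore gives a level $O(\gamma_m)$.

We call the case $(\tilde A,D)=(A,B)$ the *normwise setting*. Any other pencil can be treated in this setting by including in $E_k$ the term
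$$
e^{-1}(B^{-1}A-D^{-1}\tilde A)V_k+(D^{-1}B-I)Qf_k(\Lambda),\qquad\text{now with } Q=-B^{-1}R/e.
$$
In this way the errors considered in [1] have level $O(\gamma_m+\zeta)$, where $\zeta=\|D^{-1}-B^{-1}\|$. The implied constants do not depend on $p$.

### 2.2. The existing convergence condition

With $H=B^{-1}A$, the condition from which [1, Theorem 3.5] derives convergence is
$$
f(\lambda_n)-|f(\lambda_{n+1})|>2\Gamma\|H\|(\gamma_m\eta_p+\zeta\tilde\eta_p)(1+\tan\theta_0).\tag{2}
$$
The constants $\eta_p$ and $\tilde\eta_p$ are given in Appendix C of [1]. Both $\Gamma\eta_p$ and $\Gamma\tilde\eta_p$ contain a factor of at least $\big(2(\|H\|+|c|)/e\big)^{p-1}$. The base is close to 6 in the usual situation $\|H\|\approx\lambda_{\max}\gg|\lambda_T|$.

## 3. Convergence with Inexact Subspace Construction

### 3.1. Error in the filtered subspace

For a sequence $b=(b_k)$, let $\mathcal U_tb$ solve $v_0=0$, $v_1=b_0$, $v_{k+1}=2(tv_k+b_k)-v_{k-1}$. Then
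$$
(\mathcal U_tb)_k=U_{k-1}(t)b_0+2\sum_{l=1}^{k-1}U_{k-1-l}(t)b_l .\tag{3}
$$
Leibniz's rule for divided differences, applied to the Chebyshev recurrence, gives
$$
b_k=T_k[s_1,\dots,s_q]\ \text{ for all }k\quad\Longrightarrow\quad(\mathcal U_tb)_k=T_k[t,s_1,\dots,s_q].\tag{4}
$$
By linearity $V_k=V_k^0+\Delta_k$, where $V^0_k$ solves (1) without errors and $\Delta=\mathcal U_GE$. By (4), the $j$th column of $V_k^0$ is
$$
f_k[\tilde H,\mu_j]\,D^{-1}r_j.\tag{5}
$$
In the normwise setting this equals $(f_k(H)-f_k(\mu_j))x_j$.

**Lemma 3.1.** *Let $s,t\ge1$, let the spectrum of $G$ lie in $[-1,t]$, and let the errors have level $\varepsilon$. Suppose that*
$$
\max_{l\le k}\|V^0_l\|_D+\|Qf_k(\Lambda)\|_D\le\beta T_k(s)\qquad(k<p).
$$
*Then, for $k\le p$ and $k<p$ respectively,*
$$
\|\Delta_k\|_D\le\varepsilon\beta\,T_k[t+\varepsilon,s],\qquad \|E_k\|_D\le\varepsilon\beta\big(T_k(s)+\varepsilon T_k[t+\varepsilon,s]\big).
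$$
*The same implication holds for a single column.*

*Proof.* Put $b_k=\varepsilon\beta T_k(s)$ and $d=\mathcal U_{t+\varepsilon}b$. By (4), $d_k=\varepsilon\beta T_k[t+\varepsilon,s]$. By (3) this sequence is nondecreasing, and its recurrence shows that $d=\mathcal U_t(b+\varepsilon d)$.

Suppose $\|\Delta_l\|_D\le d_l$ for $l\le k$, which is true for $k=0$. Then $\|E_l\|_D\le b_l+\varepsilon d_l$ for $l\le k$. Since $G$ is self-adjoint in the $D$-inner product, $U_l(G)$ has operator norm at most $U_l(t)$ there. Hence (3) gives $\|\Delta_{k+1}\|_D\le d_{k+1}$. ∎

This lemma already removes the exponential constants from (2). Put $f_+=\max_{j>n}|f(\lambda_j)|$.

**Theorem 3.2.** *In the normwise setting, let the errors have level $\varepsilon\le p^{-2}$, and put $\delta=18\varepsilon p^4f(\lambda_1)$. If $\theta_0<\pi/2$ and $f(\lambda_n)-f_+>\delta(1+\tan\theta_0)$, then for all $i$*
$$
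\tan\theta_{i+1}\le\frac{f_++\delta}{f(\lambda_n)-\delta\tan\theta_0}\,\tan\theta_i ,
$$
*and the factor on the right is less than 1.*

*Proof.* Choose coordinates with $B=I$. Let $\Pi$ and $P$ be the orthogonal projectors onto the trial space and onto $\mathcal S$. With $A_0=A-\frac12(\lambda_1+\lambda_m)I$ we have
$$R=\big(A_0(\Pi-P)-(\Pi-P)A_0\big)X.$$
Since $\lambda_m-\lambda_1\le3e$, it follows that $\|Q\|\le3\sin\theta_i$.

Take $s=t=\xi(\lambda_1)$. By (3), (4) and Lemma A.1, $\|V_k^0\|\le T_k'(t)\|Q\|\le p^2T_k(t)\|Q\|$ and $T_p[t+\varepsilon,t]\le3p^2T_p(t)$. Lemma 3.1 with $\beta=2p^2\|Q\|$ gives $\|\Delta_p\|\le\delta\sin\theta_i$. As $Y=f(A)X+\Delta_p$,
$$
\|(I-P)Y\|\le(f_++\delta)\sin\theta_i,\qquad\sigma_{\min}(PY)\ge f(\lambda_n)\cos\theta_i-\delta\sin\theta_i .
$$
The claim follows by induction. ∎

### 3.2. The sharp tolerance

Theorem 3.2 still involves the gap, and it involves the first power of the dynamic range $f(\lambda_1)/f(\lambda_n)$. Near $\mathcal S$ both dependences can be improved. An error in a slowly converging component is proportional to the correction made to that component, which is itself small. Moreover, an error amplified along $u_1$ lies in $\mathcal S$, and does harm only if a second error moves it out again.

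Let $t=\xi(\lambda_1)$ and $s=\xi(\lambda_n)$, so that $1<s\le t\le2$. Define
$$
\varepsilon_1=\frac{T_p(s)-1}{T_p'(s)},\qquad\varepsilon_2=\left(\frac{T_p(s)-1}{T_p[t,s,s]}\right)^{1/2},\qquad\varepsilon_*=\min(\varepsilon_1,\varepsilon_2),\tag{6}
$$
with $\varepsilon_2=\infty$ if $p=1$. Let $\varrho=f_+/f(\lambda_n)$ be the convergence factor of exact ChFSI.

**Theorem 3.3.** *Consider the normwise setting.*

*(i) Let $\lambda_n<\lambda_{n+1}$ and $0<\varepsilon<\varepsilon_*/6$. Put*
$$
\bar\varrho=\varrho+\frac{6\varepsilon}{\varepsilon_*}(1-\varrho)<1 .
$$
*For each $\varrho'\in(\bar\varrho,1)$ there are $\bar\theta,C>0$ such that $\theta_0\le\bar\theta$ implies $\tan\theta_i\le C(\varrho')^{i}\tan\theta_0$, for all $i$ and all errors of level $\varepsilon$.*

*(ii) Fix the filter and $\lambda_1,\dots,\lambda_n$, and let $\varepsilon\ge6\varepsilon_*$. There are $\lambda_{n+1}\in(\lambda_n,\lambda_{\max}]$ and real symmetric matrices $F_1,F_2$ of norm at most $\varepsilon$ such that, for*
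$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_{n+1}),\qquad B=I,\qquad E_k=F_1V_k+F_2Qf_k(\Lambda),$$
*the space $\mathcal S$ is unstable: some iterations that start arbitrarily close to $\mathcal S$ leave a fixed neighbourhood of it.*

*Proof.* See Appendix B. ∎

For example, errors of level $\varepsilon_*/12$ preserve at least half of the exact contraction margin $1-\varrho$, however small the gap is. The gap affects the neighbourhood in (i), but not the tolerance.

### 3.3. Non-local convergence with approximate inverses

We now keep $(\tilde A,D)$ in the recurrence, so that $\varepsilon$ accounts only for the remaining errors, such as rounding. Put
$$
\lambda_0=\lambda_{\min}-W,\qquad L_\sigma=A-\sigma B,\qquad\tilde L_\sigma=\tilde A-\sigma D,\qquad M=\tilde L_{\lambda_0}\succ0.
$$
We measure the distance between the two pencils by
$$
\zeta_w=\max_{\lambda_0\le\sigma\le\lambda_T}\big\|M^{-1/2}(\tilde L_\sigma-L_\sigma)M^{-1/2}\big\|.
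$$
This measure gives little weight to differences between $D$ and $B$ on vectors of high energy. We also use
$$
\ell=\frac{p^2W}e,\qquad\chi=\min\Big\{p,\ \sqrt{3e/(\lambda_{\max}-\tilde\lambda_m)}\Big\}\ge1 .
$$
The factor $\chi$ is bounded when $\lambda_{\max}$ includes a fixed relative safety margin. If $\cosh a=1+W/e\le2$, then $a^2/2\le W/e\le a^2$. Hence
$$
\Gamma\le\cosh\sqrt{2\ell},\qquad\ell\le\log^2(2\Gamma).\tag{7}
$$
Finally, let
$$\mathcal E_i=\sum_{j\le n}(\mu_j^{(i)}-\lambda_j)\ge0,\qquad \mathcal R_i=\sum_{j\le n}\|r_j^{(i)}\|^2_{M^{-1}}.$$

**Theorem 3.4.** *Let the errors have level $\varepsilon$, and suppose that*
$$
10^3\,\ell^{7/2}\,\Gamma\,\zeta_w\le1,\qquad\omega:=10^4\chi\sqrt n\,p^2\ell^2\,\Gamma\,\varepsilon\le1 .\tag{8}
$$
*Start from any $n$-dimensional space with $\mu_n^{(0)}<\lambda_T$ and $f(\mu_n^{(0)})\ge4$.*

*(i) Every filtered matrix $Y$ has rank $n$, and for all $i$ and $j$*
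$$
\mathcal E_{i+1}\le\mathcal E_i-\tfrac1{40}\mathcal R_i,\qquad\mu_j^{(i)}\le\mu_j^{(0)}+\omega^2\mathcal E_0/n .
$$
*Moreover $\sum_i\mathcal R_i\le40\,\mathcal E_0$, and each Ritz value converges to an eigenvalue of $(A,B)$.*

*(ii) Whenever $\mu_n^{(i)}<\lambda_{n+1}$,*
$$
\mathcal E_{i+1}\le\left(1-\frac1{41}\,\frac{\lambda_{n+1}-\mu_n^{(i)}}{\lambda_{n+1}-\lambda_0}\right)\mathcal E_i .
$$
*In particular, the trial spaces converge linearly to $\mathcal S$ if $\mu_n^{(0)}+\omega^2\mathcal E_0/n<\lambda_{n+1}$.*

*Proof.* See Appendix C. ∎

Part (i) allows $\lambda_n=\lambda_{n+1}$ and $\theta_0=\pi/2$. At that generality the limits need not be the lowest eigenvalues, since every invariant subspace is a fixed point.

## 4. Results and Discussion

We apply the theorems to a test problem from [1], to finite elements, and to filters of high degree. No new numerical experiments are reported.

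### 4.1. A dense standard eigenproblem

The standard test problem in [1, Section 4.1] has $\lambda_1=1$, $\lambda_n=4$, $\lambda_T=4.5$, $\lambda_{\max}=202.9$ and $p=8$. Thus $e=99.2$, and
$$T_8(s)\approx1.340,\qquad T_8'(s)\approx71.0,\qquad T_8[t,s,s]\approx803,\qquad e\varepsilon_*\approx0.475.$$
Filtering with $\tilde A$ in place of $A$ produces errors of level $\|\tilde A-A\|/e$. Theorem 3.3 therefore guarantees local convergence for $\|\tilde A-A\|\le0.07$, even if $\tilde A$ changes with every product. The perturbations tested in [1] have norm at most $0.01$.

### 4.2. Finite elements with a lumped mass matrix

Discretize $-\Delta+V$, with a bounded potential $V\ge0$ and Dirichlet conditions, by linear elements on a simplicial mesh of maximal diameter $h$ in $\mathbb R^d$. Let $B$ be the consistent mass matrix, let $D$ be the vertex-lumped one, and let $\tilde A=A$.

The diagonal entries satisfy $B_{aa}/D_{aa}=2/(d+2)$. Hence $D^{-1}B$ has an eigenvalue at most $2/3$, and $\zeta\|B\|\ge1/3$ on every mesh. The perturbation measured in (2) is never small in this setting.

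**Corollary 4.1.** *Take $\lambda_{\min}=0$, $\lambda_{\max}=\max(3\lambda_T,2\tilde\lambda_m)$ and $p=\lceil\sqrt{6e/\lambda_T}\,\rceil$. There is an absolute constant $c_0>0$ with the following property. If $\lambda_Th^2\le c_0$ and $\sqrt n\,p^2\varepsilon\le c_0$, then the conclusions of Theorem 3.4 hold, with $\lambda_0=-\lambda_T$, from every start with $\mu_n^{(0)}\le\lambda_T/2$.*

*Proof.* We use the standard lumping estimate (cf. [17, Chapter 15]). For a linear function with vertex values $v_a$ on a simplex $K$,
$$
v^\dagger(D_K-B_K)v=\frac{|K|}{(d+1)(d+2)}\sum_{a<b}|v_a-v_b|^2\le\frac{h^2}2\int_K|\nabla v|^2 .
$$
So $0\preceq D-B\preceq\frac12h^2M$, and $\zeta_w\le\lambda_Th^2/2$.

The parameters give $W=\lambda_T\le e$, $\chi\le\sqrt3$ and $\ell\le(\sqrt6+1)^2<12$. By (7), $\Gamma<68$. Thus (8) holds for a small absolute $c_0$. By convexity, $f(\lambda_T/2)\ge1+p^2\lambda_T/(2e)\ge4$. ∎

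The resulting contraction factor involves only $\lambda_T$, $\lambda_{n+1}$ and $\mu_n^{(i)}$. It does not deteriorate as the mesh is refined and $p$ grows.

### 4.3. High polynomial degrees

If $f(\lambda_n)\ge2$, then (6) and Lemma A.1 give
$$\varepsilon_*\ge\frac1{2p^2}\sqrt{\frac{f(\lambda_n)}{f(\lambda_1)}}.$$
For fixed $\lambda_1<\lambda_n$ and $p\to\infty$ we have $T_p[t,s,s]\sim T_p(t)/(t-s)^2$, so
$$
\varepsilon_*\sim\frac{\lambda_n-\lambda_1}e\sqrt{\frac{f(\lambda_n)}{f(\lambda_1)}} .
$$
A fixed precision thus limits the degree for which stability can be guaranteed. This agrees qualitatively with the low-precision instabilities reported in [1] for $p=100$ and $120$.

**Remark 4.2.** The first power of $\Gamma$ in the second condition of (8) cannot be lowered. Let $n=2$, $B=D=I$, $\Gamma\ge32$ and $A=\tilde A=\operatorname{diag}(\lambda_{\min},\lambda_2,\lambda_{\max})$, with $f(\lambda_2)=4$. Choose $g=\cos\varphi\,u_1+\sin\varphi\,u_3$ with Rayleigh quotient $\lambda_2$ and $\cos\varphi\ge\sqrt{2/3}$.

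The vectors $(g\pm u_2)/\sqrt2$ are Ritz vectors, and exact filtering maps them to $(f(A)g\pm4u_2)/\sqrt2$. A single error $E_{p-1}$ with columns $\mp\sqrt2u_2$ makes the two columns of $Y$ equal. Both columns of $V_{p-1}$ have first entry at least $(\Gamma/4-4)/\sqrt3\ge\Gamma/(8\sqrt3)$. Hence errors of level $20/\Gamma$ can destroy the rank in one step.

## 5. Conclusion

The worst-case error that R-ChFSI tolerates near the wanted eigenspace is given by (6), up to a factor of 6 in either direction. It is independent of the spectral gap and scales with the inverse square root of the filter's dynamic range. Away from the eigenspace, a condition linear in that range, up to logarithms, ensures descent without a gap or angle assumption. This second result covers lumped mass matrices. Its numerical constants are conservative, and we do not know whether the factor $\sqrt n$ in (8) is needed.

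## Appendix A. Useful Lemmas

**Lemma A.1.** *Let $t\ge1$ and $\nu(t)=T_p'(t)/T_p(t)$.*

*(a) For $|x|\le t$ we have $|T_k^{(q)}(x)|\le T_k^{(q)}(t)$ and $|U_k(x)|\le U_k(t)\le(k+1)T_k(t)$. Also $U_k(t)\le U_{k+1}(t)$ and $T_k(t)T_l(t)\le T_{k+l}(t)$.*

*(b) For $k\le p$, the ratio $T_k(t)/T_p(t)$ is nonincreasing in $t$.*

*(c) The function $\nu$ is decreasing, and $\nu(1)=p^2$. If $P$ is one of $T_0,\dots,T_p,U_0,\dots,U_{p-1}$, then $0\le P^{(q)}(t)\le\nu(t)^qP(t)$. Consequently $P(t+\varepsilon)\le\exp(\varepsilon\nu(t))P(t)$ for $\varepsilon\ge0$.*

*Proof.* Part (a) is standard. For (b), write $t=\cosh a$. The logarithmic derivative of the ratio with respect to $a$ is $k\tanh ka-p\tanh pa\le0$.

For (c), the $i$th largest zero $x_i$ of $P$ is at most the $i$th largest zero of $T_p$, which is below 1. Thus $P'/P=\sum_i(t-x_i)^{-1}$ is nonincreasing and at most $\nu(t)$. Finally, $P^{(q)}/P$ is the part of the expansion of $(P'/P)^q$ with distinct indices. ∎

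The next estimate is a trace form of Lehmann's bounds [18]; see [19] for closely related estimates.

**Lemma A.2.** *If $\lambda_0<\lambda_1$ and $\mu_n<\lambda_{n+1}$, then*
$$
\sum_{j\le n}(\mu_j-\lambda_j)\le\frac{\lambda_{n+1}-\lambda_0}{\lambda_{n+1}-\mu_n}\operatorname{tr}\big(R^\dagger(A-\lambda_0B)^{-1}R\big).
$$

*Proof.* We may take $B=I$ and $\lambda_0=0$. Put $a=\lambda_{n+1}$ and
$$
P=R^\dagger A^{-1}R=\Lambda X^\dagger A^{-1}X\Lambda-\Lambda,\qquad C=\big(\Lambda(a-\Lambda)^{-1}\big)^{1/2},\qquad P'=aC\Lambda^{-1}P\Lambda^{-1}C\succeq0 .
$$
Direct substitution gives
$$
CX^\dagger(A-\sigma)(A-a)A^{-1}XC=\sigma(I+P')-\Lambda .
$$
Let $\beta_1\le\dots\le\beta_n<a$ be the eigenvalues of the pencil $(\Lambda,I+P')$. For $\sigma<\beta_j$, the matrix above has at least $n-j+1$ negative eigenvalues. So $A$ has at least that many eigenvalues in $(\sigma,a)$, which forces $\lambda_j>\sigma$. Hence $\lambda_j\ge\beta_j$, and
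$$
\sum_{j\le n}\lambda_j\ge\operatorname{tr}\big(\Lambda(I+P')^{-1}\big)\ge\operatorname{tr}\Lambda-\operatorname{tr}(\Lambda P')=\operatorname{tr}\Lambda-\sum_j\frac{aP_{jj}}{a-\mu_j}.\qquad∎
$$

## Appendix B. Proof of Theorem 3.3

Choose coordinates with $B=I$ and $G=\operatorname{diag}(t_1,\dots,t_m)=\operatorname{diag}(G_1,G_2)$, where $t_j=\xi(\lambda_j)$ and $G_1$ has order $n$. Put $\kappa=1-1/T_p(s)$ and $\nu=\nu(s)$, so that $\varepsilon_1=\kappa/\nu$.

### B.1. Convergence below the threshold

Let the current angle $\theta$ be small. Constants in $O(\cdot)$ may depend on the problem, the filter and $\varepsilon$, but not on $X$ or on the particular errors.

*Step 1: the Ritz basis.* Let $X_1$ and $X_2=(z_{aj})_{a>n\ge j}$ be the upper and lower blocks of $X$. Put $S=\xi(\Lambda)=\operatorname{diag}(s_j)$ and $\Omega=X_2X_1^{-1}$. Then $\Omega$ depends only on the trial space, and $\|\Omega\|=\tan\theta$.

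We have $X_2=O(\theta)$ and $X_1^\dagger X_1=I+O(\theta^2)$. The lower block of $Q=GX-XS$ is $O(\theta)$. Since $X^\dagger Q=0$, its upper block $G_1X_1-X_1S$ is $O(\theta^2)$. Replacing $X_1$ by its unitary polar factor and using Weyl's inequality, we obtain
$$
s_j=t_j+O(\theta^2),\qquad G_1X_1-X_1G_1=O(\theta^2).\tag{B1}
$$

*Step 2: the error in one column.* For $a>n\ge j$ let
$$\phi_{aj}=T_p(t_a)/T_p(t_j),\qquad N_j^2=\sum_{a>n}(1-|\phi_{aj}|)^2|z_{aj}|^2.$$
Then $|\phi_{aj}|\le\varrho$. We claim that, for $l\le p$,
$$
|T_l(t_a)-T_l(t_j)|\le\tfrac2\kappa T_l(t_j)(1-|\phi_{aj}|),\qquad|t_a-t_j|\le\tfrac3\kappa(1-|\phi_{aj}|).
$$
If $t_a\le1$, both follow from $1-|\phi_{aj}|\ge\kappa$ and $t_j\le2$. If $t_a>1$, Lemma A.1(b) gives $0\le1-T_l(t_a)/T_l(t_j)\le1-\phi_{aj}$. This proves the first inequality, and the case $l=1$ proves the second.

The upper blocks of $Q$ and $V_l^0$ are $O(\theta^2)$. Also $T_k(t_j)\le T_k(s)T_p(t_j)/T_p(s)$ by Lemma A.1(b). Therefore column $j$ satisfies the hypothesis of Lemma 3.1 with
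$$
\beta=\frac{5\,T_p(t_j)}{T_p(s)-1}N_j+O(\theta^2).
$$
The lower block of $\Delta$ is obtained by applying $\mathcal U_{G_2}$ to the lower blocks of the errors, and the spectrum of $G_2$ lies in $[-1,s]$. By the bound on $E_k$ in Lemma 3.1 and by (4), the lower part of column $j$ of $\Delta_p$ has norm at most
$$
\beta\big(\varepsilon T_p'(s)+\varepsilon^2T_p[t+\varepsilon,s,s]\big).\tag{B2}
$$

Put $x=\varepsilon/\varepsilon_*<1/6$. Then $\varepsilon\nu(t)\le\varepsilon\nu\le x$. By (3) and (4), $T_p[\,\cdot\,,s,s]$ is a nonnegative combination of $U_0,\dots,U_{p-1}$. Lemma A.1(c) thus gives $T_p[t+\varepsilon,s,s]\le\exp(x)\,T_p[t,s,s]$. Since $5(x+x^2\exp x)\le6x$, the quantity (B2) is at most $6x\,T_p(t_j)N_j+O(\theta^2)$.

It follows that $YT_p(S)^{-1}$ has upper block $X_1+O(\theta)$ and lower block $Z'+O(\theta^2)$, where
$$
z'_{aj}=\phi_{aj}z_{aj}+d_{aj},\qquad\sum_a|d_{aj}|^2\le(6x)^2N_j^2 .
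$$
The next trial space therefore satisfies $\Omega'X_1=Z'+O(\theta^2)$.

*Step 3: a contracting norm.* Define
$$J_{aj}=\bar\varrho-|\phi_{aj}|,\qquad \|Z\|_*^2=\sum_{a,j}J_{aj}|Z_{aj}|^2.$$
From $|\phi_{aj}|\le\varrho$ we get $J_{aj}\ge6x(1-|\phi_{aj}|)>0$. Hence $\sum|d_{aj}|^2\le\sum J_{aj}^2|z_{aj}|^2$. The Cauchy–Schwarz inequality gives
$$|z'_{aj}|^2\le\bar\varrho\,\big(|\phi_{aj}||z_{aj}|^2+|d_{aj}|^2/J_{aj}\big),$$
and so
$$
\|Z'\|_*^2\le\bar\varrho\sum_{a,j}J_{aj}\big(|\phi_{aj}|+J_{aj}\big)|z_{aj}|^2=\bar\varrho^2\|\Omega X_1\|_*^2 .
$$

It remains to remove $X_1$. By (B1), $(X_1)_{bj}=O(\theta^2)$ whenever $t_b\ne t_j$. Thus $X_1$ commutes with each $J_a=\operatorname{diag}(J_{a1},\dots,J_{an})$ up to $O(\theta^2)$, and $X_1J_aX_1^\dagger=J_a+O(\theta^2)$. So $\|ZX_1\|_*=(1+O(\theta^2))\|Z\|_*$ for every $Z$. We conclude that
$$
\|\Omega'\|_*\le(\bar\varrho+O(\theta))\,\|\Omega\|_* .
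$$
The norm $\|\cdot\|_*$ does not depend on the iteration. Part (i) follows by induction in a sufficiently small ball. ∎

### B.2. Instability above the threshold

Write $u=u_{n+1}$ and $\tau=\xi(\lambda_{n+1})\in[-1,s)$. For small real $\theta$, consider the space spanned by $u_1,\dots,u_{n-1}$ and $x_n=\cos\theta\,u_n+\sin\theta\,u$.

The first $n-1$ residuals vanish, so the first $n-1$ columns of $Y$ span the same space as $u_1,\dots,u_{n-1}$. The last column is
$$
T_p(s_n)x_n+T_p[G+F_1,s_n](I+F_2)(G-s_n)x_n,
$$
where $s_n=s+O(\theta^2)$ and $(G-s_n)x_n=(\tau-s)\theta u+O(\theta^2)$. The new space is of the same form, with $\theta'=\alpha\theta+O(\theta^2)$ and
$$
\alpha=1-\frac{s-\tau}{T_p(s)}\,u^\dagger T_p[G+F_1,s](I+F_2)u .
$$
It suffices to achieve $|\alpha|>1$.

*Case 1: $\varepsilon>s-1$.* Take $\tau=-1$, $F_1=-\varepsilon uu^\dagger$ and $F_2=\varepsilon uu^\dagger/(s+1)$. Then $\alpha=T_p(-1-\varepsilon)/T_p(s)$, so $|\alpha|>1$.

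*Case 2: $5\varepsilon_1<\varepsilon\le s-1$.* We have $T_p(s)-1\ge p^2(s-1)$ and $T_p'(s)\le p^2T_p(s)$, so $\varepsilon_1\ge(s-1)/T_p(s)$. Hence $T_p(s)>5$ and $\varepsilon\nu>5\kappa>4$. Take $\tau=s-\varepsilon/2$, $F_1=\varepsilon uu^\dagger$ and $F_2=0$. By convexity,
$$
\alpha=1-\frac\varepsilon2\,\frac{T_p[s+\varepsilon/2,s]}{T_p(s)}\le1-\frac{\varepsilon\nu}2<-1 .
$$

*Case 3: $\varepsilon\le5\varepsilon_1$.* Now $\varepsilon_*=\varepsilon_2\le\frac56\varepsilon_1$, and in particular $p\ge2$. Put $d=t-s<1$. If $d\nu\le2$, Taylor's formula and Lemma A.1(c) would give
$$
T_p[t,s,s]\le\nu^2T_p(s)\sum_{q\ge2}\frac{2^{q-2}}{q!}<1.1\,\nu^2T_p(s).
$$
This would imply $\varepsilon_2^2>\kappa/(1.1\nu^2)\ge\varepsilon_1^2/1.1$, a contradiction. Therefore
$$d>2/\nu\ge2/p^2,\qquad \varepsilon_2<\kappa d/2,\qquad n\ge2.$$

We next choose $\tau$ so that $\delta=s-\tau$ satisfies
$$
4\varepsilon_2<d+\delta,\qquad\frac{16\,d\delta}{(d+\delta)^2}\big(T_p(s)-1\big)>T_p(s)+T_p(\tau).\tag{B3}
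$$
If $T_p(s)\ge2$, take $\delta=d$. Then $4\varepsilon_2<2d$ and $T_p(s)+T_p(\tau)<2T_p(s)\le4(T_p(s)-1)$, as required.

If $T_p(s)<2$, then $4\varepsilon_2<d$ and $s-1<p^{-2}$. Consider the points $\tau_l=\cos((2l-1)\pi/p)$ with $1\le2l-1\le p$, at which $T_p=-1$. The numbers $s-\tau_l$ increase with $l$. The first is below $(1+\pi^2/2)/p^2<3d$, and the last exceeds $1>d$. Consecutive ones have ratio at most 9, because $1-\tau_l=2\sin^2((2l-1)\pi/(2p))$. So some $\tau=\tau_l$ gives $\delta\in[d/3,3d]$. Then $16d\delta/(d+\delta)^2\ge3$, and (B3) holds.

Let $F_2=0$. Let $G+F_1$ be the conjugate of $G$ by the rotation through $\varphi$ in the plane of $u_1$ and $u$, where $\sin\varphi=4\varepsilon_2/(d+\delta)$. Then $\|F_1\|=(t-\tau)\sin\varphi=4\varepsilon_2\le\varepsilon$, and
$$
\alpha T_p(s)=T_p(\tau)-\delta\sin^2\varphi\,\big(T_p[t,s]-T_p[\tau,s]\big).
$$
Since $T_p[\tau,s]\le T_p'(s)$, the last bracket is at least $d\,T_p[t,s,s]$. By (6) and (B3), $\alpha<-1$. ∎

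## Appendix C. Proof of Theorem 3.4

We bound the new Ritz values by the eigenvalues of one Hermitian matrix $\Xi$ of order $n$, and then estimate its trace.

Since $\Gamma\ge4$, (7) gives $\ell\ge1$. By (8), $\ell\zeta_w\le10^{-3}$ and $p^2\varepsilon\le1$. Write $\|\cdot\|_+=\|\cdot\|_M$ and $\|\cdot\|_-=\|\cdot\|_{M^{-1}}$. Define $\sigma_*<\lambda_T$ by $f(\sigma_*)=2$. In Steps 1–3 we assume $\mu_n\le\lambda_T$.

For $D$-orthonormal eigenvectors $\tilde u_a$ of $\tilde H$ and any function $g$,
$$g(\tilde H)D^{-1}=\sum_ag(\tilde\lambda_a)\tilde u_a\tilde u_a^\dagger.$$
The matrix $M^{-1}$ corresponds to $g(x)=1/(x-\lambda_0)$. Estimates for such operators therefore reduce to scalar estimates for $x\in[\lambda_{\min},\lambda_{\max}]$. In particular, the norm of $g(\tilde H)D^{-1}$ from $\|\cdot\|_-$ to $\|\cdot\|_+$ is at most $\max_x(x-\lambda_0)|g(x)|$.

For $k\le p$, Lemma A.1 gives $|f_k^{(q)}|\le K_q:=(\ell/W)^qf_k(\lambda_{\min})$ on this interval. Hence $|\partial_z^qf_k[x,z]|\le K_{q+1}/(q+1)$. Differentiating $(x-z)f_k[x,z]=f_k(x)-f_k(z)$ then shows that $|x-z|\,|\partial_z^qf_k[x,z]|\le2K_q$. For $z\in[\lambda_{\min},\lambda_T]$ we have $z-\lambda_0\le2W$, so
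$$
(x-\lambda_0)\,|\partial_z^qf_k[x,z]|\le4\ell\,(\ell/W)^qf_k(\lambda_{\min}).\tag{C1}
$$

*Step 1: descent for one vector.* Fix $\sigma\in[\lambda_{\min},\sigma_*]$, and put
$$F(x)=\frac{f(x)}{f(\sigma)}\ge-\frac12,\qquad \psi(x)=\frac{1-F(x)}{x-\sigma}>0.$$
We claim that
$$
(x-\lambda_0)\,\psi\,(1+F)\ge\tfrac34,\qquad(x-\lambda_0)\,\psi\le7\ell\,(1+F).\tag{C2}
$$
Note that $\psi(1+F)=(1-F^2)/(x-\sigma)$. For $x\ge\lambda_T$, the first inequality follows from $|F|\le\frac12$. For $x\le\lambda_T$, convexity of $f^2$ shows that this quotient is at least its value at $\lambda_T$, hence at least $3/(4W)$; and $x-\lambda_0\ge W$.

For the second inequality, the mean value theorem and Lemma A.1 give $\psi\le(\ell/W)\max(F,1)$. Therefore
$$
(x-\lambda_0)\psi=1-F+(\sigma-\lambda_0)\psi\le(3+4\ell)(1+F).
$$

For a vector $v$, let $\rho=L_\sigma v$, $w=\psi(\tilde H)D^{-1}\rho$ and $\gamma^2=2\rho^\dagger w-w^\dagger\tilde L_\sigma w$. As a form in $\rho$, the quantity $\gamma^2$ corresponds to the function $\psi(1+F)$. So (C2) gives
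$$\|\rho\|_-^2\le\tfrac43\gamma^2,\qquad \|w\|_+^2\le7\ell\gamma^2.$$
Since $|x-\sigma|\le x-\lambda_0$, the norm of $L_\sigma$ from $\|\cdot\|_+$ to $\|\cdot\|_-$ is at most $1+\zeta_w\le2$. Thus $\|\rho-L_\sigma w\|_-\le6.45\sqrt\ell\,\gamma$. For any vector $\delta$ and $y=v-w+\delta$,
$$
y^\dagger L_\sigma y\le v^\dagger L_\sigma v-\gamma^2+7\ell\zeta_w\gamma^2+12.9\sqrt\ell\,\gamma\|\delta\|_++2\|\delta\|_+^2 .
$$
Using $7\ell\zeta_w\le\frac16$ and $12.9\sqrt\ell\,\gamma\|\delta\|_+\le\frac16\gamma^2+250\ell\|\delta\|_+^2$, we obtain
$$
y^\dagger L_\sigma y\le v^\dagger L_\sigma v-\tfrac12\|\rho\|_-^2+252\,\ell\,\|\delta\|_+^2 .\tag{C3}
$$

*Step 2: passing to the block.* Let $N_z=\tilde L_z-L_z$ and
$$
\Phi(z)=f(z)I+f[\tilde H,z]D^{-1}L_z=f(\tilde H)-f[\tilde H,z]D^{-1}N_z .
$$
By (5), column $j$ of $Y-\Delta_p$ is $\Phi(\mu_j)x_j$. Also $v-w=\Phi(\sigma)v/f(\sigma)$.

Given $a\in\mathbb C^n$, take $v=Xa$ and $b=(\Lambda-\sigma)a$. With $\Psi(z)=\Phi[z,\sigma]$ we have $Ya/f(\sigma)=v-w+\delta$, where
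$$
f(\sigma)\,\delta=\sum_j\Psi(\mu_j)x_jb_j+\Delta_pa .\tag{C4}
$$

We first compare $b$ and $Ra$ with $\rho$. The relations
$$(1-\zeta_w)M\preceq L_{\lambda_0}\preceq(1+\zeta_w)M,\qquad L_{\lambda_0}\succeq WB,\qquad X^\dagger L_{\lambda_0}X\preceq2WI$$
give $\|X\|_+^2\le2.01W$ and $\|BX\|_-^2\le1.01/W$. Since $\rho=Ra+BXb$ and $X^\dagger\rho=b$,
$$
\|b\|\le\|X\|_+\|\rho\|_-,\qquad\|Ra\|_-\le\tfrac52\|\rho\|_- .\tag{C5}
$$

The function $N_z$ is affine and has norm at most $\zeta_w$, from $\|\cdot\|_+$ to $\|\cdot\|_-$, on an interval of length $2W$. Its derivative therefore has norm at most $\zeta_w/W$. By (C1) and the second formula for $\Phi$, the operator norms induced by $\|\cdot\|_+$ satisfy
$$
\|\Phi'(z)\|\le8\ell^2\Gamma\zeta_w/W,\qquad\|\Phi''(z)\|\le12\ell^3\Gamma\zeta_w/W^2\qquad(\lambda_{\min}\le z\le\lambda_T).
$$
Moreover $\|\Psi\|\le\max\|\Phi'\|$ and $\|\Psi'\|\le\frac12\max\|\Phi''\|$. Let $b^{z}$ be $b$ with the entries for which $\mu_j\le z$ set to zero. Then
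$$
\sum_j\Psi(\mu_j)x_jb_j=\Psi(\lambda_{\min})Xb+\int_{\lambda_{\min}}^{\lambda_T}\Psi'(z)Xb^{z}\,dz .
$$
The $\|\cdot\|_+$-norm of this vector is at most
$$14\ell^3\Gamma\zeta_wW^{-1}\|X\|_+\|b\|\le30\ell^3\Gamma\zeta_w\|\rho\|_-.$$
Since $f(\sigma)\ge2$, (C4) and (8) give
$$
252\ell\|\delta\|_+^2\le504\cdot15^2\,\ell^7\Gamma^2\zeta_w^2\|\rho\|_-^2+126\ell\|\Delta_pa\|_+^2\le\tfrac3{16}\|\rho\|_-^2+126\ell\|\Delta_pa\|_+^2 .
$$
Insert this into (C3), and use $\frac5{16}\|\rho\|_-^2\ge\frac1{20}\|Ra\|_-^2$ from (C5). For every $\sigma\in[\lambda_{\min},\sigma_*]$ we obtain
$$
\frac{Y^\dagger L_\sigma Y}{f(\sigma)^2}\preceq\Xi-\sigma I,\qquad\Xi=\Lambda-\tfrac1{20}R^\dagger M^{-1}R+126\,\ell\,\Delta_p^\dagger M\Delta_p .\tag{C6}
$$
The matrix $\Xi$ does not depend on $\sigma$.

*Step 3: the errors in the energy norm.* In this step let $t=\xi(\lambda_{\min})$. Fix a column, with residual $r$. From $WD\preceq M\preceq4eD$, (5) and (C1), the corresponding columns of $V^0_k$ and $Q$ have $D$-norms at most $4\ell T_k(t)W^{-1/2}\|r\|_-$ and $2W^{-1/2}\|r\|_-$. So Lemma 3.1 applies with $s=t$ and $\beta=6\ell W^{-1/2}\|r\|_-$. It bounds the $D$-norm of the column of $E_k$ by
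$$\varepsilon\beta T_k(t+\varepsilon)\le3\varepsilon\beta T_k(t).$$

Let $x$ be an eigenvalue of $\tilde H$, and let $k<p$. If $x\ge\lambda_T$, the bound $|U_k(\xi)|\le\min\{p,(1-\xi^2)^{-1/2}\}$ gives $\sqrt{x-\lambda_T}\,|U_k(\xi(x))|\le\sqrt{2e}\,\chi$. Since $e\le p^2W$, every eigenvalue $x$ satisfies
$$
\sqrt{x-\lambda_0}\,|U_k(\xi(x))|\le\sqrt{2W}\,p\,T_k(t)+\sqrt{2e}\,\chi\le3\chi p\sqrt W\,T_k(t).
$$
This bounds the norm of $U_k(G)$ from $\|\cdot\|_D$ to $\|\cdot\|_+$. Now use (3) and $T_{p-1-k}(t)T_k(t)\le\Gamma$. The column of $\Delta_p$ has $\|\cdot\|_+$-norm at most $108\,\chi p^2\ell\,\Gamma\varepsilon\|r\|_-$. Summing over the columns at iteration $i$ gives
$$
126\,\ell\operatorname{tr}(\Delta_p^\dagger M\Delta_p)\le\eta\,\mathcal R_i,\qquad\eta=\frac{\omega^2}{60\,n\ell}\le\frac1{60}.
$$
Let $\alpha_1^{(i)}\le\dots\le\alpha_n^{(i)}$ be the eigenvalues of $\Xi$ at iteration $i$. Taking the trace and using Weyl's inequality,
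$$
\sum_j\alpha_j^{(i)}\le\sum_j\mu_j^{(i)}-\tfrac1{40}\mathcal R_i,\qquad\alpha_j^{(i)}\le\mu_j^{(i)}+\eta\mathcal R_i .\tag{C7}
$$

*Step 4: induction.* We show that, at every iteration, $Y$ has rank $n$ and
$$
\mu_j^{(i+1)}\le\alpha_j^{(i)}<\sigma_*\qquad(1\le j\le n).\tag{C8}
$$
Assume this for all earlier iterations. Then $\mu_n^{(i)}<\sigma_*$, so Steps 1–3 apply at iteration $i$. Since $L_{\lambda_{\min}}\succeq0$, (C6) gives $\alpha_1^{(i)}\ge\lambda_{\min}$. Summing the first inequality of (C7) over the iterations gives $\sum_{l\le i}\mathcal R_l\le40nW$. Summing the second then gives
$$
\alpha_n^{(i)}\le\mu_n^{(0)}+\frac{2W}{3\ell}<\sigma_* .
$$
For the last inequality, $|f'/f|\le\ell/W$ on $(-\infty,\lambda_T]$ and $f(\mu_n^{(0)})\ge4$ imply $\sigma_*-\mu_n^{(0)}\ge(W/\ell)\log2$.

At $\sigma=\sigma_*$, (C6) shows that $Y^\dagger L_\sigma Y\prec0$, so $Y$ has rank $n$. At $\sigma=\alpha_j^{(i)}$, it shows that $L_\sigma$ is nonpositive on a $j$-dimensional subspace of the range of $Y$. The min–max principle gives (C8).

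By (C7) and (C8), $\mathcal E_{i+1}\le\mathcal E_i-\mathcal R_i/40$, and hence $\sum_i\mathcal R_i\le40\mathcal E_0$. The increases of each Ritz value sum to at most $40\eta\mathcal E_0\le\omega^2\mathcal E_0/n$. Each Ritz value is also bounded below, so it converges. Its limit is an eigenvalue, because the residuals of the $B$-normalized Ritz vectors tend to zero. This proves (i).

For (ii), combine the descent inequality with Lemma A.2, using $M^{-1}\succeq(1-\zeta_w)L_{\lambda_0}^{-1}$ and $(1-\zeta_w)/40\ge1/41$. Under the last hypothesis of (ii), part (i) keeps $\mu_n^{(i)}$ a fixed distance below $\lambda_{n+1}$, so $\mathcal E_i\to0$ linearly. Convergence of the spaces follows from the standard inequality $(\lambda_{n+1}-\lambda_n)\sin^2\theta_i\le\mathcal E_i$. ∎
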